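# Policy Gradient with Self-Expanded Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftTreeMax scores each action by expanding a depth-$d$ tree with a behavior policy, and returns the softmax of the scores. We ask whether the tree can be expanded with the very policy that it returns. For every depth $d\ge2$ and both variants of SoftTreeMax, we prove a sharp transition in the spread of the trajectory logits. Below a critical spread $L_d$, the self-consistent policy is unique, is computable in polynomial time, and inherits the gradient bounds of a fixed expansion. At any larger spread, it can be non-unique, its gradient variance can be exponential in the number of states, and approximating it to constant accuracy is PPAD-complete. At depth two, the critical spread is $2$ for the cumulative variant and $\log 9$ for the exponentiated one. For both, $L_d\sim\sqrt{2\pi/d}$. With an entropy bonus inside the tree, the same asymptotic threshold applies to the value error at the leaves, for arbitrary rewards.

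## 1 Introduction

Policy gradient (PG) methods are simple and general, but their gradients are noisy. One remedy is to place a planner inside the policy. SoftTreeMax (Dalal et al., 2025) replaces the logit of an action with the average score of the depth-$d$ trajectories that begin with it. Its authors relate the gradient variance to the mixing of the behavior policy that generates these trajectories.

This design involves two policies: one expands the tree and the other acts. The agent therefore evaluates futures in which it behaves like someone else. Dalal et al. keep the expansion policy fixed and mention adapting it as future work. If the expansion is repeatedly replaced by the acting policy, any limit is a policy that reproduces itself. We call such a policy *self-consistent*.

Self-consistency introduces feedback, since the logit of a state now depends on the logits of its descendants. This raises two questions: (i) When does self-expansion define a policy that can be computed? (ii) Does the variance reduction survive? We show that one threshold answers both. A level-by-level Lipschitz estimate suggests that it has order $1/d$. Its true order is $1/\sqrt d$, because the feedback from the different levels forms a martingale.

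Our contributions are as follows. (i) We prove that **uniqueness, bounded variance and tractability fail at the same point**, at every depth $d\ge2$ and for both variants. (ii) We **locate this point**, exactly at depth two and asymptotically in $d$. (iii) We show that **unbounded linear response implies PPAD-hardness** at every larger spread. This makes the transition sharp even at depths where we have no formula for it. (iv) With an entropy bonus, we determine **how accurate the leaf values must be** for self-expansion to converge under arbitrary rewards.

## 2 Preliminaries

We consider a finite MDP with $S$ states, $A$ actions, transitions $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. The symbols $P^\pi$, $V^\pi$, $Q^\pi$ and $V^\star$ have their usual meanings, and $d_\pi$ is the normalized discounted state distribution. We write $\|\cdot\|$ for the sup norm and its induced operator norm, and $\operatorname{osc}$ for maximum minus minimum. The statewise softmax of a vector $z$ is $\pi_z$.

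The *gradient variance* is the trace of the covariance of $\nabla_\theta\log\pi(a|s)\,Q^\pi(s,a)$, where $s\sim d_\pi$ and $a\sim\pi(\cdot|s)$.

### 2.1 SoftTreeMax

Fix $d\ge2$ and let $n=d-1$. A *path* is a sequence $\tau=(s_0,a_0,\dots,s_n,a_n,s_d)$ whose transitions have positive probability. Under $\mathbb E^\pi_{s,a}$, the path starts with $(s,a)$ and draws $a_1,\dots,a_n$ from $\pi$. Given leaf scores $\theta\in\mathbb R^S$, its logit is
$$\ell(\tau)=\sum_{t=0}^{n}\gamma^{t-d}r(s_t,a_t)+\theta(s_d).$$
At inverse temperature $\beta>0$, the cumulative (C) and exponentiated (E) variants use
$$F^{\rm C}(\pi)_{s,a}=\beta\,\mathbb E^\pi_{s,a}\ell,\qquad F^{\rm E}(\pi)_{s,a}=\log\mathbb E^\pi_{s,a}e^{\beta\ell}.$$
The SoftTreeMax policy with behavior policy $\pi_b$ is $\Phi(\pi_b)=\pi_{F(\pi_b)}$. Statements without a superscript apply to both variants.

The *frozen gradient* $\nabla^{\rm fr}_\theta\log\pi(a|s)$ differentiates $\log\Phi(\pi_b)(a|s)$ with $\pi_b$ held fixed. This is the gradient that Dalal et al. study. It equals $\beta$ times a difference of two distributions over leaves, so its squared Euclidean norm is at most $2\beta^2$.

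## 3 Self-Expansion: Planning with the Acting Policy

**Definition 3.1.** A policy is *self-consistent* if $\pi=\Phi(\pi)$. It is *$\varepsilon$-self-consistent* if $\max_s\|\pi(\cdot|s)-\Phi(\pi)(\cdot|s)\|_1\le\varepsilon$.

A self-consistent policy exists by Brouwer's theorem.

**Why self-expand.** For fixed $\pi_b$ and $\theta$, we have $F^{\rm C}(\pi_b)=\beta\gamma^{-d}Q^{\pi_b}+O(1)$. An arbitrarily deep tree thus performs just one step of policy improvement. A deep self-expanded tree is nearly optimal.

**Proposition 3.2 (Near-optimality).** Every self-consistent C-SoftTreeMax policy satisfies
$$\|V^\star-V^\pi\|\le\frac{\gamma^d}{1-\gamma}\Big(\frac{\log A}{\beta}+\operatorname{osc}\theta+\frac1{1-\gamma}\Big).$$

**What can go wrong.** Let $d=2$ and $r\equiv0$. There are two actions, and the state records the last two actions taken. Let $\theta$ be $1$ when they agree and $0$ otherwise. A state-independent policy with log-odds $y$ is self-consistent for the C variant exactly when $y=\beta\tanh(y/2)$. This is the Curie–Weiss equation, which has three solutions for $\beta>2$. Yet the uniform policy mixes perfectly here in two steps.

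**Spread.** The *spread* of an instance is
$$\beta\max_{s,a}\ \operatorname{osc}\{\ell(\tau):\tau\text{ starts with }(s,a)\}.$$
The root reward does not affect it. For constant rewards, it is at most $\beta\operatorname{osc}\theta$.

## 4 Theoretical Analysis

We first define the threshold, then describe its two sides, and then locate it. Complete proofs appear in Appendix A.

We work in a slightly larger class of models. An *$L$-system* consists of finitely many states, a finite action set at each state, transition probabilities, real offsets $c_{s,a}$, and a score $g(\tau)\in[0,1]$ for each path. Its logits are
$$F(\pi)_{s,a}=c_{s,a}+\varphi_L(\mathbb E^\pi_{s,a}g),\qquad \varphi^{\rm C}_L(x)=Lx,\qquad \varphi^{\rm E}_L(x)=\log\big(1+(e^L-1)x\big).$$
Every instance of spread at most $L$ is an $L$-system: let $c_{s,a}$ be the smallest value of $\beta\ell$ on paths from $(s,a)$, and set $g=\varphi_L^{-1}(\beta\ell-c_{s,a})$.

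Let $J$ be the Jacobian of $z\mapsto F(\pi_z)$. Let $m_n$ be the supremum of $\mathbb EM^+$ over sums $M$ of $n$ martingale differences, each confined, given the past, to an interval of length $2$.

**Lemma 4.1 (Feedback is a martingale).** In an $L$-system,
$$(Jh)_{s,a}=\varphi_L'(\mathbb E^\pi_{s,a}g)\;\mathbb E^\pi_{s,a}[gM_h],\qquad M_h=\sum_{t=1}^n\Big(h_{s_t,a_t}-\sum_{a'}\pi(a'|s_t)h_{s_t,a'}\Big).\tag{1}$$
Hence $\|J\|\le m_n\max_{[0,1]}\varphi'_L$. Moreover,
$$m_n\le\min\Big\{\frac{\sqrt n}2,\ \frac{n+3}8,\ \sqrt{\frac d{2\pi}}+O(\log d)\Big\}.$$

Under self-expansion, a small perturbation of the logits is multiplied by $(I-J)^{-1}$. The threshold is the point at which this response becomes unbounded.

**Definition 4.2.** Let $\chi_d(L)$ be the supremum of $\|(I-J)^{-1}\|$ over all $L$-systems and all positive policies, with value $\infty$ if some $I-J$ is singular. The *critical spread* is $L_d=\sup\{L:\chi_d(L)<\infty\}$.

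The function $\chi_d$ is nondecreasing, since an increase of $L$ can be undone by scaling $g$ down.

### 4.1 Variance below the Threshold

**Theorem 4.3 (Stable self-expansion).** Fix $d\ge2$ and $0<L<L_d$, and let $K=\chi_d(L)$. Every instance of spread at most $L$ has exactly one self-consistent policy $\pi$. It can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. It is differentiable in $\theta$, and
$$\max_{s,a}\|\nabla_\theta\log\pi(a|s)\|_2\le2K\max_{s,a}\|\nabla^{\rm fr}_\theta\log\pi(a|s)\|_2,\tag{2}$$
where the frozen gradient uses $\pi_b=\pi$. In particular, the gradient variance is at most $8K^2\beta^2/(1-\gamma)^2$.

The constant $K$ does not depend on $S$ or $A$. By (2), any bound on the frozen gradient obtained from the mixing of $P^\pi$ transfers to the full gradient at the cost of a factor $2K$.

### 4.2 Hardness above the Threshold

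**Theorem 4.4 (Unstable self-expansion).** Fix $d\ge2$, $\gamma\in(0,1)$ and a rational $L>L_d$. The following hold for instances with $\beta=L$, $\theta\in[0,1]^S$, spread at most $L$, and a constant number of actions.

(a) Some instance with $r\equiv0$ has at least three self-consistent policies.

(b) For some constant $\varepsilon>0$, finding an $\varepsilon$-self-consistent policy with $r\equiv0$ is PPAD-complete.

(c) There are instances with $S\to\infty$ whose self-consistent policy is unique and has gradient variance $e^{\Omega(S)}$. This remains true after subtracting any state-dependent baseline.

*Proof outline.* We unroll a system with a large response into an acyclic amplifier. Its gain is known only at one operating point, and elsewhere it need not even be monotone. We therefore move the operating point to where the gain is largest, and attenuate the gain to just above one. The resulting map pulls all large signals inward and pushes small ones outward. Its iterates restore a noisy bit, which lets us build logic gates. Finally, recording the last $d$ transitions in the state turns path scores into leaf scores. ∎

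### 4.3 Location of the Threshold

Let $Y_n$ be a sum of $n$ independent uniform signs.

**Theorem 4.5 (Critical spread).** We have
$$L_2^{\rm C}=2,\qquad L_2^{\rm E}=\log9,\qquad L_4^{\rm C}=\tfrac43.$$
In general,
$$\frac1{m_n}\le L_d^{\rm C}\le\frac1{\mathbb EY_n^+},\qquad \log\Big(1+\frac1{m_n}\Big)\le L_d^{\rm E}\le\log\Big(1+\frac1{\mathbb E(Y_n-1)^+}\Big),$$
where the last inequality is for $d\ge3$. Consequently, in both variants,
$$L_d=\sqrt{\frac{2\pi}d}+O\Big(\frac{\log d}d\Big).$$

**Worst-case trees.** The general upper bounds come from a score that asks whether the first action agrees with the majority of the following ones.

**The role of mixing.** Consider the C variant with constant rewards. Suppose that each transition follows a kernel $P'$ with probability $\kappa$, and otherwise restarts from a uniform state. The restarts add the same constant to all logits, so $\Phi$ equals the map for $P'$ at inverse temperature $\beta\kappa^d$. On this class, the threshold in $\beta\operatorname{osc}\theta$ for uniqueness and tractability is therefore exactly $\kappa^{-d}L_d^{\rm C}$. Mixing raises the threshold exponentially in $d$, but hardness persists above it even when all transition probabilities are positive.

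### 4.4 Arbitrary Rewards with an Entropy Bonus

Rewards enter the logit at scale $b=\beta\gamma^{-d}$, so they usually make the spread large. An entropy bonus cancels their first-order feedback. With $\mathcal H$ denoting Shannon entropy, define
$$F^{\rm H}(\pi)_{s,a}=\mathbb E^\pi_{s,a}\Big[\beta\ell+\sum_{t=1}^n\gamma^t\,\mathcal H\big(\pi(\cdot|s_t)\big)\Big],$$
and let $\Phi^{\rm H}(\pi)$ be its softmax. The frozen gradient has the same form as for the C variant.

Let $V^\circ$ solve the soft Bellman equation $bV^\circ(s)=\log\sum_ae^{bQ^\circ(s,a)}$, where $Q^\circ=r+\gamma PV^\circ$. The *value error* is
$$\omega=\beta\operatorname{osc}(\theta-V^\circ).$$
It differs from $\beta\operatorname{osc}(\theta-V^\star)$ by at most $\gamma^d\log A/(1-\gamma)$.

**Theorem 4.6 (Critical value error).** For all $\gamma,\eta\in(0,1)$ there is $d_0$ such that the following hold for each $d\ge d_0$.

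(a) In any MDP with $\omega<(1-\eta)\sqrt{2\pi/d}$, the map $\Phi^{\rm H}$ has a unique fixed point. From any initial policy, the iteration $\pi\leftarrow\Phi^{\rm H}(\pi)$ comes within $\varepsilon$ of it in $O_{\gamma,\eta}\big(d+\log\frac{\beta+A}{\varepsilon}\big)$ steps. Inequality (2) holds with $K=2/\eta$.

(b) Among instances with $\omega<(1+\eta)\sqrt{2\pi/d}$, the fixed point need not be unique, and finding an $\varepsilon$-self-consistent policy for $\Phi^{\rm H}$ is PPAD-hard for some constant $\varepsilon>0$.

Here $d_0$ does not depend on $S$, $A$, $\beta$ or the rewards, and $K$ does not depend on the depth.

## 5 Related Work

Lookahead has been combined with policy iteration (Efroni et al., 2018) and mirror descent (Protopapas and Barakat, 2024). These methods optimize the actions inside the tree. SoftTreeMax averages over them with a stationary policy, which is what gives rise to our equation. We are not aware of an earlier study of it.

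**Self-consistent softmax policies.** Boltzmann backups can have several fixed points (Asadi and Littman, 2017). Lu et al. (2026) give a sufficient condition for uniqueness under average reward. Our equation can also be read as an equilibrium among the successive selves of a time-inconsistent planner. For such problems, Cao and Wang (2026) prove uniqueness and convergence under sufficiently strong discounting.

**Sharp thresholds.** The closest uniqueness result is that of Wang (2026), who finds the sharp Euclidean constant $2$ for logit maps that are affine in the policy, with the Curie–Weiss example as witness. Among our maps, only the C variant at depth two is affine, so the value $L^{\rm C}_2=2$ is to be expected. Our results cover the nonlinear maps at all depths and add matching statements on complexity and variance. Uniqueness and computational thresholds also coincide for the hard-core model (Weitz, 2006; Sly, 2010). Anagnostides et al. (2026) prove PPAD-hardness just beyond the contraction condition in performative prediction.

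**Techniques.** Our reduction starts from Pure-Circuit (Deligkas et al., 2022). The $\sqrt n$ bound in Lemma 4.1 is a martingale form of the decision-tree inequality of O'Donnell and Servedio (2007), and its sharp constant comes from Lindeberg's replacement method. Recentering at a point of largest derivative resembles Brody's reparametrization in complex analysis. Theorem 4.6 uses the soft path identity of Nachum et al. (2017) and the error recursion of approximate policy iteration (Bertsekas and Tsitsiklis, 1996).

## 6 Discussion and Future Work

Expanding a tree with the acting policy makes deep trees nearly optimal, and we determined when the resulting feedback is stable in the worst case. With an entropy bonus and a deep tree, the leaf values must be accurate to about $\sqrt{2\pi/d}$ times the temperature. Two questions remain open: the behavior exactly at $L_d$, and a closed form for $L_d$ at the remaining depths.

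## Limitations

Our results concern tabular leaf scores and exact expectations. The thresholds are worst-case, and a particular MDP may be stable well above them. The number of actions and the accuracy in the hardness results depend on $d$ and $L$, and we do not estimate them.

# Appendix

## A Proofs

### A.1 Proof of Proposition 3.2 – Near-optimality

The logits of $\pi$ are
$$z_{s,a}=\beta\gamma^{-d}Q^\pi(s,a)+\beta\,\mathbb E^\pi_{s,a}(\theta-V^\pi)(s_d).$$
Any softmax satisfies $\max_az_{s,a}-\sum_a\pi(a|s)z_{s,a}\le\log A$. Therefore
$$\max_aQ^\pi(s,a)-V^\pi(s)\le\gamma^d\big(\log A/\beta+\operatorname{osc}(\theta-V^\pi)\big).$$
The left side is the Bellman residual of $V^\pi$. Dividing by $1-\gamma$ bounds $\|V^\star-V^\pi\|$, and $\operatorname{osc}V^\pi\le1/(1-\gamma)$. ∎

### A.2 Proof of Lemma 4.1 – Feedback is a martingale

The derivative of the log-probability of a path in direction $h$ is $M_h$, which gives (1). Let $\|h\|\le1$. Given the path up to $s_t$, the $t$-th summand of $M_h$ has mean zero and lies in an interval of length $2$. Since $0\le g\le1$ and $\mathbb EM_h^+=\mathbb EM_h^-$, we get $|\mathbb E[gM_h]|\le m_n$.

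Now let $M_t=X_1+\dots+X_t$ be any martingale as in the definition of $m_n$. Each conditional variance is at most $1$, so $\mathbb EM_n^+=\frac12\mathbb E|M_n|\le\sqrt n/2$.

For the second bound, let $X\in[-v,2-v]$ have mean zero and let $x\ge0$. By convexity, $\mathbb E|x+X|$ is largest when $X$ is supported on the endpoints. Thus
$$\mathbb E|x+X|\le x+(2-v)(v-x)^+\le x+\tfrac14(2-x)^2=1+\tfrac14x^2.$$
By symmetry the final bound also holds for $x<0$. Hence $\mathbb E|M_n|\le1+\frac14\mathbb EM_{n-1}^2\le(n+3)/4$.

For the third bound, let $u(x,t)=\mathbb E(x+\sqrt tZ)^+$ with $Z$ standard normal. Then $u_{xx}\ge0$ and $|u_{xxx}|\le1/t$. Taylor's theorem gives, for an absolute constant $C$,
$$\mathbb Eu(x+X,t)\le u(x,t)+\tfrac12u_{xx}(x,t)+\frac Ct\le\mathbb Eu(x+Z,t)+\frac{2C}t=u(x,t+1)+\frac{2C}t.$$
Start from $M_n^+\le u(M_n,1)$ and remove the increments from last to first. This yields
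$$\mathbb EM_n^+\le u(0,d)+O(\log d)=\sqrt{d/(2\pi)}+O(\log d).\qquad∎$$

### A.3 Proof of Theorem 4.3 – Stable self-expansion

**Uniqueness.** Self-consistent policies correspond to zeros of $G(z)=z-F(\pi_z)$. Hadamard's theorem states that a $C^1$ self-map of Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism. Since $\|DG^{-1}\|\le K$, the map $G$ has a unique zero $z^*$, and $\|z-z^*\|\le K\|G(z)\|$.

**Computation.** The second derivative of $\mathbb Eg$ in direction $h$ is
$$\mathbb E\Big[g\Big(M_h^2-\sum_{t=1}^n\operatorname{Var}_{\pi(\cdot|s_t)}h\Big)\Big],$$
which has absolute value at most $n\|h\|^2$. Hence $\|D^2G[h,h]\|\le B\|h\|^2$ for some $B=B(d,L)$. The damped Newton step $z^+=z-\alpha(I-J)^{-1}G(z)$ satisfies
$$\|G(z^+)\|\le(1-\alpha)\|G(z)\|+\tfrac12B\alpha^2K^2\|G(z)\|^2.$$
Start from the logits of the uniform expansion, where $\|G\|\le L$, and take $\alpha=\min\{1,1/(BK^2L)\}$. Each step multiplies $\|G\|$ by at most $1-\alpha/2$.

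For fixed $d$ there are polynomially many paths, and $I-J$ has bounded condition number. Since $G$ is Lipschitz, it suffices to compute each step to a small constant multiple of $\varepsilon$. This takes polynomial time.

**Gradient.** The spread stays below $L_d$ for nearby $\theta$, so the implicit function theorem gives differentiability. Let $u$ be a Euclidean unit vector, and let $v$ be the derivative of $F$ in the $\theta$-direction $u$, with $\pi$ fixed. Let $\Pi$ subtract the $\pi$-mean at each state. Then
$$\partial_u\log\pi=\Pi(I-J)^{-1}v=\Pi(I-J)^{-1}\Pi v,$$
because $v-\Pi v$ depends only on the state and is annihilated by both $J$ and $\Pi$. The vector $\Pi v$ is the frozen derivative, and $\|\Pi\|\le2$. Maximizing over $u$ gives (2). The variance bound follows by bounding the second moment with $Q^\pi\le1/(1-\gamma)$. ∎

### A.4 Proof of Theorem 4.4 – Unstable self-expansion

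We first work with $L$-systems. The *sink* is an absorbing state with one action. A *wire* is a state with actions $\{0,1\}$. Its *signal* is its log-odds $y$, so it takes action $1$ with probability $\sigma(y)=1/(1+e^{-y})$.

A *gadget* is a finite acyclic set of internal states whose transitions lead to internal states, input wires or the sink. Its scores depend on a path only up to and including the action at the first non-internal state. Its output is an internal wire with no internal predecessor.

Given the input probabilities, backward substitution solves the internal self-consistency equations uniquely. The output signal is analytic in these probabilities on a neighborhood of the closed unit cube. We call the resulting function of the input signals *realizable*. Realizable functions are bounded. They are closed under composition, under adding a constant (change an offset), and under negation (swap the output actions).

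**Lemma A.1 (Amplifier).** Suppose $\chi_d(L')=\infty$ for some $L'<L$. There is an analytic $q:\mathbb R\to[0,1]$, with $q'(y)\to0$ as $|y|\to\infty$, such that $\Psi_t(y)=\varphi_L(tq(y))$ is realizable for every $t\in[0,1]$, and $|\Psi_1'(0)|>1$.

*Proof.* On $[0,1]$ we have $\varphi_L'>\varphi'_{L'}$. By compactness, there is $\zeta\in(0,1)$ such that, with $p_0=(1-\zeta)^d$,
$$p_0\,\varphi_L'(\zeta/2+p_0\bar g)\ge\varphi'_{L'}(\bar g)\quad\text{for all }\bar g\in[0,1].\tag{3}$$
Let $\alpha=\frac\zeta4\min_{[0,1]}\varphi'_L$. Choose an $L'$-system, a positive policy $\pi$ and a vector $x$ with $\|(I-J)x\|\le\frac12$ and $\|x\|>1/\alpha$.

*Unrolling.* Make layers $0,\dots,N+d$, each a copy of the system. Transitions advance one layer, and the last layer leads to the sink. Copy $\pi$ and $g$, with score zero on paths that meet the sink. Let $\hat J$ be the new Jacobian. Put $\hat x=\lambda_ix$ on layer $i$, where $\lambda_i=(1-i/N)^+$, and $\hat x=0$ at the sink.

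On layers $i\ge N$, both $\hat x$ and $\hat J\hat x$ vanish. Paths from a layer $i<N$ avoid the sink and satisfy $|M_{\hat x}-\lambda_iM_x|\le2n^2\|x\|/N$. By (1), the vector $h=(I-\hat J)\hat x$ has $\|h\|\le1$ for large $N$.

*Injecting the input.* Let each non-sink transition jump to the input wire with probability $\zeta$. For parameters $k_{s,a}\in[-1,1]$ and $t_{s,a}\in[0,1]$, give a path from $(s,a)$ the score

- $\frac12\big(1+k_{s,a}(2a_1-1)\big)$, if its first transition is a jump;
- $t_{s,a}\,g(\tau)$, if it has no jump;
- zero otherwise.

With input signal $y$, the expected score is
$$\frac\zeta2\big(1+k_{s,a}\tanh(y/2)\big)+t_{s,a}\,p_0\,\mathbb E_{s,a}g,$$
where the last expectation is in the unrolled system. We now apply $\varphi_L$ to this score.

By (3) and the intermediate value theorem, we can choose each $t_{s,a}$ so that the Jacobian in the internal logits, at $\pi$ and $y=0$, is exactly $\hat J$. By the choice of $\alpha$, we can then choose $k_{s,a}$ so that the partial derivative in $y$ is $\alpha h$. Finally, choose offsets so that $\pi$ solves the equations at $y=0$. The solution $z(y)$ then satisfies
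$$z'(0)=\alpha(I-\hat J)^{-1}h=\alpha\hat x,$$
where the inverse exists because $\hat J$ is nilpotent. So $|z'_{s^*,a^*}(0)|>1$ for some pair $(s^*,a^*)$.

*Output.* Add a wire whose two actions both have the transitions of $(s^*,a^*)$, with zero offsets. Action $0$ has score zero, and action $1$ has $t$ times the score of $(s^*,a^*)$. This realizes $\Psi_t$, where $q(y)$ is the expected score of $(s^*,a^*)$. Since $q$ is a smooth function of $\sigma(y)\in[0,1]$, its derivative vanishes at infinity. ∎

**Lemma A.2 (Restoring a bit).** Under the same hypothesis, there is $\rho>0$ with the following property. For all sufficiently small $\delta>0$ and every $\xi>0$, there is $R:\mathbb R\to\mathbb R$ with
$$|R|\le1.05\delta\ \text{ on }\mathbb R,\qquad R\ge0.95\delta\ \text{ on }[\xi,\rho],\qquad R\le-0.95\delta\ \text{ on }[-\rho,-\xi],$$
such that $R\circ f$ is realizable whenever $f$ is. Moreover, some realizable $T:\mathbb R\to\mathbb R$ has a fixed point at which $T'>1$.

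*Proof.* The quantity $\max_y|\Psi_t'(y)|$ is continuous in $t$, vanishes at $t=0$, and exceeds $1$ at $t=1$. Choose $t_0\in(0,1)$ where it equals $1$, and a maximizer $y_0$. Define
$$\psi_t(y)=\pm\big(\Psi_t(y_0+y)-\Psi_t(y_0)\big),$$
with the sign chosen so that $\psi'_{t_0}(0)=1$. If $f$ is realizable, then so is $\psi_t\circ f$.

The function $\psi_{t_0}$ is bounded and analytic, so $|\psi'_{t_0}|=1$ only at isolated points. Hence $|\psi_{t_0}(y)|<|y|$ for $y\ne0$. Also, $1-\psi'_{t_0}$ is nonnegative and vanishes at $0$, so
$$\psi_{t_0}(y)=y-c_0y^{2j+1}+O(y^{2j+2})\qquad\text{for some }c_0>0,\ j\ge1.$$

In both variants, $t\varphi_L'(tq(y_0))$ has a positive derivative in $t$. Thus, as $t\downarrow t_0$, the number $\mu=\psi_t'(0)-1$ is positive and of exact order $t-t_0$. Write $\psi_t(y)=y\,w_t(y)$. Joint analyticity gives, uniformly for such $t$,
$$w_t(y)-1=\mu\,(1+O(y))-c_0y^{2j}(1+O(y)).$$
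Fix $\rho$ so that, on $[-\rho,\rho]$ and for $t$ near $t_0$, the map $\psi_t$ is increasing and both factors $1+O(y)$ lie in $[0.99,1.01]$. Given a small $\delta$, choose $t>t_0$ with $\mu=c_0\delta^{2j}$. Then
$$w_t>1\ \text{ for }|y|\le0.95\delta,\qquad 0<w_t<1\ \text{ for }1.05\delta\le|y|\le\rho.$$
On $|y|\ge\rho$, we have $\sup|w_{t_0}|<1$ and $w_t\to w_{t_0}$ uniformly. So $\sup_{|y|\ge1.05\delta}|w_t|<1$ for small $\delta$.

By monotonicity, $[-\rho,\rho]$ and $[-1.05\delta,1.05\delta]$ are invariant under $\psi_t$. Since $\psi_t$ is bounded, all orbits enter the latter interval within a bounded number of steps. We may assume $\xi<0.95\delta$. The orbit of $\xi$ grows geometrically until it exceeds $0.95\delta$, and then stays above that level. By monotonicity, so do the orbits of all points of $[\xi,\rho]$. The negative side is identical. Take $R$ to be a sufficiently high iterate of $\psi_t$.

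Finally, $T(y)=y_0+\psi_t(y-y_0)$ is realizable, fixes $y_0$, and has $T'(y_0)=1+\mu$. ∎

**Lemma A.3 (From path scores to leaf scores).** Consider an $L$-system in which the numbers $e^{c_{s,a}}$ are integers that sum to $A$ at every state. There is a SoftTreeMax instance of polynomial size, with $A$ actions, $r\equiv0$, $\beta=L$ and $\theta\in[0,1]^S$, whose self-consistent policies correspond bijectively to those of the system. Any of its $\varepsilon$-self-consistent policies yields an $O_{d,L}(\varepsilon)$-self-consistent policy of the system.

*Proof.* The states are the histories of the system with $0$ to $d$ transitions. A history ending in $s$ offers $e^{c_{s,a}}$ identical copies of each action $a$. A step appends the new transition, and drops the oldest one if the length would exceed $d$. Set $\theta(\tau)=\varphi_L(g(\tau))/L$ on histories of length $d$, and $\theta=0$ elsewhere.

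The leaf reached after $d$ steps records exactly those steps. In both variants, each copy of an action therefore has logit $\varphi_L(\mathbb Eg)$. Merging the copies adds the offset $c_{s,a}$. So every self-consistent policy of the system lifts to one of the instance.

Conversely, take an $\varepsilon$-self-consistent policy of the instance. Let $e_j$ be the largest $\ell_1$ distance between its action distributions at two histories that share their last $j$ transitions. For $j=0$ this means that they share their last state. Clearly $e_d=0$.

If two histories share their last $j<d$ transitions, then after any common nonempty continuation they share at least $j+1$. By coupling, for the same first action, the laws of their next $d$ transitions are within $ne_{j+1}$ in total variation. Since $\varphi_L$ and softmax are Lipschitz,
$$e_j\le2\varepsilon+C(d,L)\,e_{j+1}.\tag{4}$$
Hence $e_0=O(\varepsilon)$. Restrict the policy to histories of length zero and merge the copies. By the same coupling, the result is $O(\varepsilon)$-self-consistent. For $\varepsilon=0$, this operation inverts the lift. ∎

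We now prove the theorem. Since $L>L_d$, Lemmas A.1 and A.2 apply with any $L'\in(L_d,L)$. Offsets matter only up to a constant at each state, so an arbitrarily small perturbation brings any finite family of gadgets to the form required by Lemma A.3.

**Part (a).** Perturb the offsets of the gadget for $T$ in this way. By the implicit function theorem, $T$ retains a fixed point $y_1$ with $\lambda=T'(y_1)>1$. Since $T$ is bounded, it has another fixed point on each side of $y_1$. Identify the input wire with the output wire and apply Lemma A.3.

**Part (b).** The map $\Phi$ is a Lipschitz self-map of a product of simplices, computable to any accuracy in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010).

For hardness we use Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a set of nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gates.

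- NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Consider a wire whose actions both lead to input wire $u$ or $v$ with equal probability, where $u=v$ is allowed. Give action $1$ the score $a_1$ and action $0$ the score zero. With a suitable offset, this realizes
$$\Sigma(y_u,y_v)=\varphi_L\Big(\frac{\sigma(y_u)+\sigma(y_v)}2\Big)-\varphi_L\big(\tfrac12\big)=k_0(y_u+y_v)+O(y_u^2+y_v^2),$$
where $k_0=\varphi'_L(1/2)/8>0$. Take $\delta$ small and $\xi=k_0\delta/2$ in Lemma A.2. Represent each node by a wire, and implement the gates by
$$\text{NOR:}\ \ R\big(-\Sigma(y_u,y_v)-k_0\delta\big),\qquad\text{PURIFY:}\ \ R\big(\Sigma(y_u,y_u)\pm k_0\delta\big).$$
Decode $y\ge0.9\delta$ as $1$, $y\le-0.9\delta$ as $0$, and any other signal as $\bot$.

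Suppose each gate equation holds up to error $0.05\delta$. Then all node signals lie in $[-1.1\delta,1.1\delta]$. For small $\delta$, all arguments of $R$ lie in $[-\rho,\rho]$, and the quadratic remainder in $\Sigma$ is at most $0.3k_0\delta$ in absolute value. We check the gates.

- If both NOR inputs are $0$, their signals sum to at most $-1.8\delta$, so the argument is at least $\xi$.
- If a NOR input is $1$, the sum is at least $-0.2\delta$, so the argument is at most $-\xi$.
- If the PURIFY input is $1$, both arguments are at least $\xi$. If it is $0$, both are at most $-\xi$.
- For any PURIFY input, $y_u\ge0$ makes the plus argument at least $\xi$, and $y_u\le0$ makes the minus argument at most $-\xi$.

The decoded assignment therefore solves the circuit.

Only three gadgets are used, and they do not depend on the circuit. By backward substitution and compactness, there is $\varepsilon_1>0$ with the following property. If their parameters are perturbed by at most $\varepsilon_1$, and each internal equation is violated by at most $\varepsilon_1$, then each output signal moves by at most $0.05\delta$, for all input probabilities.

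Perturb the offsets as above. Also make the transition probabilities and the values $\varphi_L(g)/L$ rational, preserving supports and keeping equal transition rows equal. Lemma A.3 completes the reduction, with $\varepsilon$ a small constant multiple of $\varepsilon_1$.

**Part (c).** Chain $N$ copies of the perturbed gadget $T$ from part (a). Feed the chain with a source wire whose actions both lead to the sink. Choose admissible offsets for the source, and tune its two scores within $(0,1)$, so that its signal is exactly $y_1$. Every output in the chain then has signal $y_1$.

Apply Lemma A.3. Out-degrees are bounded, so $S=\Theta(N)$. The MDP is acyclic except for one absorbing state whose actions are identical. Its self-consistent policy is therefore unique and smooth in $\theta$.

Let $o$ be the length-zero history at the last output, and start the process there. Give reward $1$ for the copies of action $1$ at $o$, and reward zero elsewhere. No transition enters $o$. The reward thus leaves the spread unchanged and only shifts the signal at $o$, where action $1$ now has total probability $p=\sigma(y_1+\beta\gamma^{-d})$.

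Let $\tau^*$ be the unique path that starts with action $1$ at the source. The derivative with respect to $\theta(\tau^*)$ is $\beta$ for the source signal, and hence $\beta\lambda^N$ for the signal at $o$. Consider the $\tau^*$-coordinate of the gradient estimator, with any baseline. Given the state, its mean is $p(1-p)\beta\lambda^N$ at $o$ and zero elsewhere. Since $d_\pi(o)=1-\gamma$, the law of total variance bounds the gradient variance below by
$$\gamma(1-\gamma)\,p^2(1-p)^2\beta^2\lambda^{2N}=e^{\Omega(S)}.\qquad∎$$

### A.5 Proof of Theorem 4.5 – Critical spread

**Lower bounds.** If $m_n\max\varphi'_L<1$, then Lemma 4.1 and the Neumann series give $\chi_d(L)<\infty$. The maximum of $\varphi'_L$ is $L$ for C and $e^L-1$ for E.

**Upper bounds.** Take one state, actions $\pm1$, the uniform policy, and
$$g=\mathbf 1\{a_0(a_1+\dots+a_n)>0\}.$$
For $h_a=a$, equation (1) gives
$$Jh=\varphi_L'\big(\Pr(Y_n>0)\big)\,\mathbb EY_n^+\cdot h.$$
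In the C variant, this eigenvalue is $1$ at $L=1/\mathbb EY_n^+$. In the E variant, $\varphi'_L(x)=1/(x+(e^L-1)^{-1})$. The eigenvalue is then $1$ when
$$(e^L-1)^{-1}=\mathbb EY_n^+-\Pr(Y_n>0)=\mathbb E(Y_n-1)^+,$$
which is positive for $n\ge2$. At these values of $L$, the matrix $I-J$ is singular.

We have $\mathbb EY_1^+=\frac12$ and $\mathbb EY_3^+=\frac34$, and both equal $(n+3)/8$. This gives $L_2^{\rm C}$ and $L_4^{\rm C}$. The asymptotic formula follows from Lemma 4.1 and $\mathbb EY_n^+=\sqrt{n/(2\pi)}+O(1)$.

**The E variant at depth two.** Let $\|h\|\le1$, $\bar g=\mathbb E[g\mid s_1]$ and $x=\mathbb Eg$. Since $g\in[0,1]$,
$$|\mathbb E[gM_h]|=|\mathbb E[(g-\bar g)h_{s_1,a_1}]|\le\mathbb E|g-\bar g|\le2\,\mathbb E[\bar g(1-\bar g)]\le2x(1-x)\le x+\tfrac18.$$
For $L<\log9$ we have $(e^L-1)^{-1}>\frac18$, so $\|J\|$ is bounded by a constant less than $1$.

For the converse, take states $s_\pm$ and actions $\pm1$, where action $a$ always leads to $s_a$. Let $\pi(a|s_a)=\frac14$, $g=\mathbf 1\{a_1=a_0\}$ and $h_{s,a}=a$. Then $\mathbb E_{s,a}g=\frac14$ and $\mathbb E_{s,a}[gM_h]=\frac38a$. At $L=\log9$ we have $\varphi_L'(\frac14)=\frac83$, so $Jh=h$. ∎

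### A.6 Proof of Theorem 4.6 – Critical value error

**Part (a).** Let $\bar\omega=(1-\eta)\sqrt{2\pi/d}$ and $W=\beta(\theta-V^\circ)$. Adding a constant to $\theta$ does not change $\Phi^{\rm H}$, so assume $0\le W\le\bar\omega$. Let $\pi^\circ$ be the softmax of $bQ^\circ$, and define
$$k^\pi(s)=\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^\circ(\cdot|s)\big),\qquad D^\pi=(I-\gamma P^\pi)^{-1}k^\pi\ge0.$$
Substitute $br=\log\pi^\circ+bV^\circ-b\gamma PV^\circ$ at times $1,\dots,n$. The sum telescopes to $F^{\rm H}(\pi)=bQ^\circ+U(\pi)$, where
$$U(\pi)_{s,a}=\mathbb E^\pi_{s,a}\Big[W(s_d)-\sum_{t=1}^n\gamma^tk^\pi(s_t)\Big].\tag{5}$$

*All orbits enter a small ball.* Write $U(\pi)=f-\gamma PD^\pi$, where $f_{s,a}=\mathbb E^\pi_{s,a}(W+\gamma^dD^\pi)(s_d)$. The entries of $f$ lie in $[0,\Delta]$, with $\Delta=\bar\omega+\gamma^d\|D^\pi\|$.

At each state, $\pi'=\Phi^{\rm H}(\pi)$ maximizes $\langle\tilde\pi,U(\pi)\rangle-k^{\tilde\pi}$ over $\tilde\pi$. Hence, for every policy $\tilde\pi$,
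$$k^{\pi'}+\gamma P^{\pi'}D^\pi\le\Delta+k^{\tilde\pi}+\gamma P^{\tilde\pi}D^\pi.$$
Taking $\tilde\pi=\pi$ and applying $(I-\gamma P^{\pi'})^{-1}$ gives $D^{\pi'}\le D^\pi+\Delta/(1-\gamma)$. Taking $\tilde\pi=\pi^\circ$ then gives
$$D^{\pi'}=k^{\pi'}+\gamma P^{\pi'}D^{\pi'}\le\gamma\|D^\pi\|+\frac\Delta{1-\gamma}.$$
Once $\gamma^d\le(1-\gamma)^2/2$, it follows that
$$\|D^{\pi'}\|\le\frac{1+\gamma}2\|D^\pi\|+\frac{\bar\omega}{1-\gamma}.$$

Let $\varrho=3\bar\omega/(1-\gamma)^2$. Every fixed point has $\|D^\pi\|\le\varrho$. Any initial policy has $\|D^\pi\|\le(b+\log A)/(1-\gamma)^2$, because $-\log\pi^\circ\le bV^\circ\le(b+\log A)/(1-\gamma)$. So all iterates after the first $O_{\gamma,\eta}(d+\log(\beta+A))$ also have $\|D^\pi\|\le\varrho$. By (5), this bound implies $\|U(\pi)\|\le\varrho$.

*The map contracts on that ball.* Parametrize $\pi\propto\pi^\circ e^x$, so that the iteration reads $x\leftarrow U(x)$. The derivative of $k^\pi(s)$ in direction $h$ is $\operatorname{Cov}_{\pi(\cdot|s)}(x,h)$, which is at most $\|x\|\|h\|$ in absolute value. Integrating from $x=0$ gives $k^\pi\le\varrho^2/2$ on the ball $\|x\|\le\varrho$.

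Now differentiate (5). By Lemma 4.1, the leaf term contributes at most $\bar\omega m_n$ to the norm of the Jacobian. For $\|h\|\le1$, the derivative of the law of $s_t$ involves only the first $t-1$ summands of $M_h$, whose sum has mean absolute value at most $t$. On the ball, the Jacobian of $U$ therefore has norm at most
$$\bar\omega m_n+\sum_{t\ge1}\gamma^t\Big(\frac{t\varrho^2}2+\varrho\Big)\le1-\eta+O_\gamma\Big(\frac{\log d}{\sqrt d}\Big)\le1-\frac\eta2$$
for $d\ge d_0(\gamma,\eta)$.

A fixed point exists by Brouwer's theorem. All fixed points and all late iterates lie in this convex ball, which proves uniqueness and the stated rate. The gradient argument of A.3 applies unchanged, with $\|(I-J)^{-1}\|\le2/\eta$.

**Part (b).** For large $d$, there is a rational $L$ with
$$L':=1/\mathbb EY_n^+<L<(1+\eta)\sqrt{2\pi/d}.$$
Run the constructions for Theorem 4.4(a) and (b) in the C variant. In Lemma A.1, start from the one-state system of A.5, taking $x$ to be a large multiple of its eigenvector. The resulting instances have $r\equiv0$. Hence $V^\circ$ is constant and $\omega\le L$.

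In the one-state system, transitions do not depend on the action. Unrolling, jumps, the output wire, the gadget $\Sigma$ and the rounding all preserve this property. So, in the MDP of Lemma A.3, the law of the last system state after $t$ steps does not depend on the root action. If a policy depends only on the last system state, its entropy bonus is therefore the same for all root actions, and $\Phi^{\rm H}(\pi)=\Phi^{\rm C}(\pi)$. This transfers the three fixed points.

For hardness, let $\pi$ be $\varepsilon$-self-consistent for $\Phi^{\rm H}$. Entropy is uniformly continuous on the simplex of $A$ actions. Thus (4) holds with its last term replaced by a function of $e_{j+1}$ that tends to zero with $e_{j+1}$ and depends only on $d$, $L$ and $A$. It follows that $e_0=o(1)$ as $\varepsilon\to0$, uniformly over circuits.

The entropy bonuses of any two root actions then differ by $o(1)$, so $\pi$ is $o(1)$-self-consistent for $\Phi^{\rm C}$. For a sufficiently small constant $\varepsilon$, the decoding in A.4 solves the Pure-Circuit instance. ∎
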